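# Page Matrices See Chirps: Quadratic Time Series Analysis via Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Amjad, Shah and Shen impute a time series by applying matrix estimation to its Page matrix, whose columns are disjoint blocks of length $L$. Their guarantees, and later extensions, rest on structure that is already present in the Hankel matrix. We ask what more the method can recover when $L$ is chosen from the data. For polynomial phases, it gains exactly one degree. For every real quadratic $\varphi$ and every continuous periodic $g$, singular value thresholding at a data-driven window recovers $g(\varphi(t))$ consistently from noisy, incomplete observations. Yet when $g$ is non-constant and the leading coefficient is irrational, the Hankel matrices are not approximately low-rank. For a generic sum of $K$ chirps observed for $T$ steps, the error is $T^{-1/(4K)+o(1)}$, and no choice of window and singular values does better. A convex program that combines all windows handles arbitrary quadratic mixtures and generic nilsequences of degree two. For generic phases of degree three or more, every window fails.

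## 1 Introduction

Let $f$ be a latent time series, observed at times $t\in[T]=\{1,\dots,T\}$ with independent noise and randomly missing values. Agarwal, Amjad, Shah and Shen [1] estimate $f$ by placing consecutive blocks of $L$ observations in the columns of a *Page matrix* and de-noising that matrix. They prefer it to the Hankel matrix of Singular Spectrum Analysis because its entries carry independent noise. The window $L$ is a tuning parameter, which their experiments select by cross-validation.

We ask whether this selection enlarges the class of series that can be recovered. Write $e(x)=e^{2\pi\mathrm ix}$, and consider the chirp $e(\alpha t^2)$ with $\alpha$ irrational. It has the autocorrelations of white noise. Its Page matrix has entries
$$e(\alpha(i+jL)^2)=e(\alpha i^2)\,e(2\alpha L\,ij)\,e(\alpha L^2j^2).\tag{1}$$
The outer factors do not affect singular values. The window therefore acts on the spectrum through the number $2\alpha L$ modulo one, and it can move this number close to a rational with a small denominator. In a Hankel matrix the corresponding number is $2\alpha$ at every window. This paper determines what that difference is worth.

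### 1.1 Overview of contributions

**Every quadratic phase.** Any continuous periodic function of a real quadratic has an approximately low-rank Page matrix at a suitable window (Theorem 5.1). There is no exceptional set of coefficients, and the statement holds for all large $T$. Our algorithm finds a good window without knowing that the signal is quadratic. The Hankel analogue is false for every irrational leading coefficient (Proposition 5.1).

**Sample complexity.** For a generic sum of $K$ chirps, the algorithm has error $T^{-1/(4K)+o(1)}$ (Theorem 5.2). The matching lower bound holds even for an oracle that knows $f$ and chooses both the window and the singular values.

**Mixtures.** A convex program can give each component its own window. It is consistent for every continuous periodic function of finitely many quadratics, and for generic nilsequences of degree two. On $K$ generic chirps its error is at most $T^{-1/8+o(1)}$ for every fixed $K$ (Theorem 5.3).

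**Degree two is the limit.** For almost every leading coefficient in degree at least three, no single-window spectral estimator is consistent. In degree three this holds for every irrational algebraic leading coefficient (Theorem 5.4).

### 1.2 Related works

**Time series and matrix estimation.** The families in [1] are linear recurrences, Lipschitz functions of bounded finite-rank sequences, and sublinear trends. Agarwal, Alomar and Shah [2] improve the rates. They also develop a "Hankel calculus" for series with approximately low-rank Hankel matrices, which is the broadest model class we know of for this method. Ostrovskii [3] gives near-minimax estimators for unknown linear recurrences. Proposition 5.1 places irrational chirps outside these classes.

A series with a built-in period or base, such as the Rudin–Shapiro sequence, evidently has low Page rank at special windows. Our signals have neither.

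**Chirps.** The Zak transform of a chirp of rational rate is concentrated on lines [4, Proposition II.1]. This is a counterpart of the rational case of Lemma C.1. Methods designed for chirps, such as [5], build the model into the algorithm, and a parametric fit converges faster than our estimators. Our subject is the reach of a method that is not told the model. Adhikari, Lemm and Yau [6] prove random-matrix behavior for other matrices built from polynomial phases.

**Diophantine approximation.** The windows $L\asymp\sqrt T$ correspond to a Kronecker sequence on a closed horocycle, in the regime $\nu=2$ of Marklof and Strömbergsson [7]. Their equidistribution theorem yields good windows for almost every $\alpha$, without a rate. Their results for explicit $\alpha$ require $\nu<2$.

To treat every $\alpha$, we allow unbalanced windows and use Lindenstrauss's adelic rigidity theorem [8]. Lemma C.4 follows the method of Einsiedler, Fishman and Shapira and is a uniform variant of [9, Theorem 1.11]. Our second-moment arguments use classical overlap estimates [10].

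**Selecting a matrix model.** Rank penalization [11], latent sums of nuclear norms [12], and searches over reshapings [13] are established ideas. Our algorithms adapt them to windows. The new content is the representation theory and the matching lower bounds.

### 1.3 Notation

For real $x$, $\|x\|$ is the distance to the nearest integer. Vector and matrix norms always carry a subscript. We use the Euclidean, Frobenius, operator, nuclear, Schatten-4 and entrywise norms, written $2,F,\mathrm{op},*,S_4,\max$. Positive constants $c,C$ may depend on the fixed series and on the noise parameters, but not on $T$ or $L$.

### 1.4 Organization

Section 2 sets up the estimation problem, and Section 3 gives the algorithms. Section 4 bounds their error for a general series. Section 5 applies these bounds to polynomial phases. All proofs are in the appendices.

## 2 Matrix Estimation

### 2.1 Problem setup

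The series $f$ is real, with $|f|\le1$. The variables $X(t)$ are independent, with mean $f(t)$ and sub-gaussian norm at most $\sigma$. Each is observed independently with probability $p>0$. We regard $\sigma$ and $p$ as fixed and known. Put $Y(t)=X(t)/p$ if $X(t)$ is observed, and $Y(t)=0$ otherwise. The error of an estimator is
$$\mathrm{MSE}(\hat f,f)=T^{-1}\,\mathbb E\|\hat f-f\|_2^2 .$$
Upper bounds hold in this generality. All statistical lower bounds refer to the *Gaussian model*, where $p=1$ and $X(t)\sim\mathcal N(f(t),1)$.

For a window $L\in[T]$, let
$$N=\lfloor T/L\rfloor,\qquad m=m_L=\min(L,N),\qquad n=n_L=\max(L,N).$$
Then $T/2\le mn\le T$ and $n\ge\sqrt{T/2}$. The Page matrix is
$$P_Lf=[f(i+jL)]_{1\le i\le L,\ 0\le j<N}.$$
For an $L\times N$ matrix $B$, let $\iota_LB$ be the series obtained by concatenating its columns and padding with zeros to length $T$.

### 2.2 Spectral estimators

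**Definition 2.1.** A *spectral estimator* selects a window $L$, replaces the singular values of $P_LY$ by arbitrary real numbers, and applies $\iota_L$. Both choices may depend on the data and on $f$.

This covers hard and soft thresholding and every shrinkage rule, with any method of selecting the window. If $s_1\ge s_2\ge\cdots$ are the singular values of $P_Lf$, define
$$D_L(f)=\frac1T\sum_i\min(s_i^2,n).$$
By the Eckart–Young theorem, every matrix $B$ satisfies
$$D_L(f)\le\frac{\operatorname{rank}B}{m}+\|P_Lf-B\|_{\max}^2.\tag{2}$$

## 3 Algorithm

Set $\tau=C_0\sigma/p$, where $C_0$ is a large absolute constant.

**One window.**

1. For each $L\in[T]$, obtain $\hat B_L$ from $P_LY$ by keeping the singular values larger than $\tau\sqrt{18n_L}$.
2. Choose $\hat L$ to minimize $\|Y-\iota_L\hat B_L\|_2^2+18\tau^2n_L(\operatorname{rank}\hat B_L+1)$.
3. Output $\hat f_1=\iota_{\hat L}\hat B_{\hat L}$.

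This is the imputation algorithm of [1], with singular value thresholding as its subroutine and an explicit rule for $L$.

**All windows.**

1. Find matrices $(\hat B_L)_{L\in[T]}$ minimizing the convex function
$$\Big\|Y-\sum_L\iota_LB_L\Big\|_2^2+2\tau\sum_L\sqrt{n_L}\,\|B_L\|_* .$$
2. Output $\hat f_2=\sum_L\iota_L\hat B_L$.

## 4 Main Results

### 4.1 Properties

The following is an asymptotic form of the imputability property of [1], with the window left free.

**Property 4.1 (imputable).** A bounded real or complex series $z$ is *imputable* if, for every $\varepsilon>0$ and all large $T$, there are a window $L$ and a matrix $B$ with
$$m_L\ge1/\varepsilon,\qquad \operatorname{rank}B\le\varepsilon m_L,\qquad\|P_Lz-B\|_{\max}\le\varepsilon .$$

This property is preserved by scalar multiples, real parts and uniform limits. Two imputable series may need different windows, so sums get a separate definition.

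**Property 4.2 (imputable mixture).** The series is a uniform limit of finite sums of imputable series.

### 4.2 Imputation

**Theorem 4.1.**

(i) $\mathrm{MSE}(\hat f_1,f)\le C\min_L\big(D_L(f)+1/m_L\big)$.

(ii) Suppose that $T$ is large and $\min_LD_L(f)\ge T^{-1/2}$. Then every spectral estimator has $\mathrm{MSE}\ge10^{-3}\min_LD_L(f)$.

**Theorem 4.2.** For any matrices $(B_L)$,
$$\mathrm{MSE}(\hat f_2,f)\le\frac1T\Big\|f-\sum_L\iota_LB_L\Big\|_2^2+\frac{4\tau}T\sum_L\sqrt{n_L}\|B_L\|_*+\frac CT .$$

**Corollary 4.1.** Under Property 4.1, $\mathrm{MSE}(\hat f_1,f)\to0$. Under Property 4.2, $\mathrm{MSE}(\hat f_2,f)\to0$.

## 5 Families of Time Series Within and Beyond Reach

Throughout this section, $g$ is real, continuous, $1$-periodic in each variable, and bounded by $1$ in absolute value. All coefficients stay fixed as $T\to\infty$.

### 5.1 Quadratic phases

**Theorem 5.1.** For all real $\alpha,\omega_1,\dots,\omega_d$, the series
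$$f(t)=g(\alpha t^2,\omega_1t,\dots,\omega_dt)$$
is imputable. Hence $\mathrm{MSE}(\hat f_1,f)\to0$.

This includes $g(\varphi(t))$ for every real quadratic $\varphi$. For comparison, let $H_Lf=[f(i+j-1)]$ be the $L\times L'$ Hankel matrix, where $L'=T-L+1$.

**Proposition 5.1.** Let $f(t)=g(\varphi(t))$, where $g$ is non-constant and $\varphi$ is quadratic with irrational leading coefficient. There are $c>0$ and infinitely many $T$ such that, for every $L\in[T]$ and every matrix $B$,
$$\|H_Lf-B\|_F^2\le cLL'\quad\Longrightarrow\quad\operatorname{rank}B\ge c\min(L,L').$$

### 5.2 Sample complexity

Consider a sum of $K$ chirps,
$$f(t)=\sum_{k=1}^Ka_k\cos2\pi(\alpha_kt^2+\beta_kt+\gamma_k),\qquad a_k\ne0,\quad\sum_k|a_k|\le1.\tag{3}$$

**Theorem 5.2.** For almost every $(\alpha_1,\dots,\alpha_K)$ and all values of the other coefficients,
$$\mathrm{MSE}(\hat f_1,f)\le T^{-1/(4K)+o(1)} .$$
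For the same series, every spectral estimator has $\mathrm{MSE}\ge T^{-1/(4K)-o(1)}$.

The next proposition gives an explicit example. It also shows that Theorem 5.1 admits no rate, and that the window must adapt to the series.

**Proposition 5.2.** Let $f(t)=\cos(2\pi\alpha t^2)$.

(i) If $2\alpha=(1+\sqrt5)/2$, then $\mathrm{MSE}(\hat f_1,f)=O(T^{-1/4}\log T)$, and every spectral estimator has error $\Omega(T^{-1/4})$.

(ii) For every sequence $\varepsilon_T\to0$, there is an $\alpha$ for which every spectral estimator has error at least $\varepsilon_T$ infinitely often.

(iii) For any prescribed windows $L(T)$ and almost every $\alpha$, no spectral estimator using these windows is consistent.

### 5.3 Additive mixtures and nilsequences

Let $G$ be a connected, simply connected nilpotent Lie group with a lattice $\Gamma$. Let $Z\supseteq[G,G]$ be a closed connected central subgroup with $Z/(Z\cap\Gamma)$ compact. For $a\in G$, $b\in Z$ and continuous $F:G/\Gamma\to[-1,1]$, the series $F(b^{t^2}a^t\Gamma)$ is a *nilsequence of degree two*. Such series are the basic signals of quadratic Fourier analysis; see [14] for background.

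**Theorem 5.3.**

(i) For all real quadratics $\varphi_1,\dots,\varphi_K$, the estimator $\hat f_2$ is consistent for $g(\varphi_1(t),\dots,\varphi_K(t))$.

(ii) For every $F$ and $a$, and almost every $b\in Z$, it is consistent for $F(b^{t^2}a^t\Gamma)$.

(iii) For (3) with almost every $(\alpha_1,\dots,\alpha_K)$, we have $\mathrm{MSE}(\hat f_2,f)\le T^{-1/8+o(1)}$.

For $K\ge3$, combining windows therefore beats every single-window spectral estimator by a power of $T$.

### 5.4 Phases of higher degree

**Theorem 5.4.** Let $f(t)=g(\alpha t^d+\psi(t))$, where $g$ is non-constant, $d\ge3$, and $\psi$ is a real polynomial of degree less than $d$. For almost every $\alpha$, there is $c>0$ such that every spectral estimator has $\mathrm{MSE}\ge c$ for all large $T$. In particular, $f$ is not imputable.

When $d=3$, the same holds for every $\alpha$ with $\inf_{v\in\mathbb N}v^{6/5}\|v\alpha\|>0$.

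By Roth's theorem, the last condition covers all irrational algebraic numbers. Thus the Page method recovers $\cos(2\pi\sqrt2\,t^2)$, and fails on $\cos(2\pi\sqrt2\,t^3)$ at every window.

## 6 Conclusion

Choosing the window of a Page matrix enlarges the model class. Among generic polynomial phases, approximate low rank extends to degree one for Hankel matrices and to degree two for Page matrices.

Two questions remain open. We do not know whether one window suffices for *every* sum of two chirps. We also do not know whether the all-window estimator fails in degree three, since Theorem 5.4 concerns single windows. Forecasting is not treated here.

## A Useful Theorems

**Theorem A.1 (Noise matrices; see [15]).** Let $W$ be $m\times n$, with $m\le n$ and independent centered entries of sub-gaussian norm at most $\sigma'$. Then $\|W\|_{\rm op}\le C\sigma'\sqrt n$ with probability at least $1-2e^{-n}$, where $C$ is absolute. For standard Gaussian entries, $\|W\|_{\rm op}\le3\sqrt n$ with probability at least $1-e^{-n/2}$.

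**Theorem A.2 (Large sieve [16]).** If the points $x_i$ are $\delta$-separated modulo one and $j$ ranges over $[J]$, then $\|[e(x_ij)]\|_{\rm op}^2\le J+1/\delta$.

**Theorem A.3 (Lindenstrauss [8]; see also the proof of [9, Theorem 1.11]).** Let $\mathbb A$ be the adeles of $\mathbb Q$. Haar measure is the only Borel probability measure on $\mathrm{PGL}_2(\mathbb A)/\mathrm{PGL}_2(\mathbb Q)$ that is invariant under $\operatorname{diag}(1,t)$ for all $t\in\mathbb A^\times$.

We also use Weyl's equidistribution theorem, the prime number theorem, Mahler's compactness criterion, and the fact that an integer $v$ has $v^{o(1)}$ divisors. If $1<b<b'$ are consecutive convergent denominators of an irrational $\theta$, then
$$\|b\theta\|<\frac1{b'},\qquad\|v\theta\|>\frac1{2b'}\quad(1\le v<b').\tag{4}$$

## B Imputation Analysis

### B.1 Upper bounds

The vector $W=Y-f$ has independent centered entries of sub-gaussian norm $O(\sigma/p)$. For $0\le r\le m_L$, let $f_{L,r}$ be $\iota_L$ applied to a best rank-$r$ approximation of $P_Lf$. Let $E$ be the event that, for all $L$ and $r$,
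$$\|P_LW\|_{\rm op}\le\tau\sqrt{n_L},\qquad|\langle W,f_{L,r}-f\rangle|\le\tau\sqrt{n_L}\,\|f_{L,r}-f\|_2 .$$
Theorem A.1 and the sub-gaussian tail bound give $\mathbb P(E^c)\le CT^2e^{-\sqrt{T/2}}$. Both estimators have norm at most $2\|Y\|_2$. By Cauchy–Schwarz, $E^c$ contributes $O(1/T)$ to their errors. We work on $E$.

*Proof of Theorem 4.1(i).* Let $h=\iota_LB$ with $\operatorname{rank}B=r$. We have $\|f_{L,r}-f\|_2\le\|h-f\|_2$. Hence $P_L(h-f_{L,r})$ has rank at most $2r$ and Frobenius norm at most $2\|h-f\|_2$. Therefore
$$|\langle W,h-f\rangle|\le\tau\sqrt n\,(2\sqrt{2r}+1)\|h-f\|_2\le3\tau\sqrt{n(r+1)}\,\|h-f\|_2 .$$
Put $\mathrm{pen}=18\tau^2n(r+1)$. Then $2|\langle W,h-f\rangle|\le\frac12\|h-f\|_2^2+\mathrm{pen}$, so
$$\tfrac12\|h-f\|_2^2\le\|Y-h\|_2^2+\mathrm{pen}-\|W\|_2^2\le\tfrac32\|h-f\|_2^2+2\,\mathrm{pen}.$$
The estimator $\hat f_1$ minimizes the middle expression over all $(L,B)$. Thus, for every $L$ and $r$,
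$$\|\hat f_1-f\|_2^2\le3\|f_{L,r}-f\|_2^2+72\tau^2n(r+1).$$
Take $r=\#\{i:s_i^2>n\}$. Then $nr\le TD_L$ and $\|f_{L,r}-f\|_2^2\le TD_L+L$. Finally, $L\le n\le T/m$. ∎

*Proof of Theorem 4.2.* Let $h=\sum_L\iota_LB_L$. Comparing objective values gives
$$\|\hat f_2-f\|_2^2\le\|h-f\|_2^2+2\langle W,\hat f_2-h\rangle+2\tau\sum_L\sqrt{n_L}\big(\|B_L\|_*-\|\hat B_L\|_*\big).$$
On $E$, the inner product is at most $\tau\sum_L\sqrt{n_L}(\|B_L\|_*+\|\hat B_L\|_*)$. ∎

*Proof of Corollary 4.1.* The first claim follows from (2) and Theorem 4.1(i).

For the second, let $z$ be a bounded real series. Suppose that $L,B$ satisfy the three inequalities of Property 4.1 with $\varepsilon\le1$. Then
$$\frac{\|z-\iota_LB\|_2^2}T\le C\varepsilon,\qquad\frac{\sqrt n\|B\|_*}T\le\frac{\sqrt{\varepsilon mn}\,\|B\|_F}T\le C\sqrt\varepsilon.\tag{5}$$
Approximate $f$ uniformly within $\eta$ by a finite sum of real imputable series. Apply (5) to each summand, and insert the matrices in Theorem 4.2, adding those that share a window. Let $T\to\infty$, then $\varepsilon\to0$, and then $\eta\to0$. ∎

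### B.2 Lower bounds

**Lemma B.1.** In the Gaussian model, fix $L$ with $n\ge2$. With probability at least $1-e^{-n/2}-e^{-TD_L/192}$, every matrix $\hat M$ obtained by changing the singular values of $P_LY$ satisfies
$$\|\hat M-P_Lf\|_F^2\ge TD_L/480 .$$

*Proof.* Transpose if necessary, so that $M=P_Lf$ is $m\times n$. Write the data matrix as $M+W$. After a fixed rotation on the right, $M^\top M=\operatorname{diag}(s_1^2,\dots,s_n^2)$, where $s_i=0$ for $i>m$.

Let $B=W^\top M-M^\top W$. The columns of $M$ are orthogonal, so the entries $B_{ij}$ with $i<j$ are independent centered Gaussians of variance $s_i^2+s_j^2$. Define an antisymmetric matrix $A$ and a number $S$ by
$$A_{ij}=\frac{B_{ij}}{s_i^2+s_j^2+n},\qquad S=\sum_{i<j}A_{ij}B_{ij}.$$
Both $\hat M^\top(M+W)$ and $M^\top M$ are symmetric. Hence
$$\langle M-\hat M,(M+W)A\rangle=\langle M,WA\rangle=S .$$
Moreover,
$$\|MA\|_F^2+n\|A\|_F^2=\sum_{i<j}(s_i^2+s_j^2+2n)A_{ij}^2\le2S.$$
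If $\|W\|_{\rm op}\le3\sqrt n$, this gives $\|(M+W)A\|_F^2\le20S$. Cauchy–Schwarz then yields $\|M-\hat M\|_F^2\ge S/20$.

The variable $S$ is a sum of independent $\chi_1^2$ variables with weights $(s_i^2+s_j^2)/(s_i^2+s_j^2+n)\le1$. Its mean satisfies
$$\mathbb ES\ge\sum_{i\le n/2}\frac n2\cdot\frac{s_i^2}{s_i^2+n}\ge\frac14\sum_{i\le n/2}\min(s_i^2,n)\ge\frac{TD_L}{12}.$$
For $\lambda>0$ we have $\mathbb Ee^{-\lambda S}\le e^{(\lambda^2-\lambda)\mathbb ES}$. Taking $\lambda=1/4$ gives $\mathbb P(S<\mathbb ES/2)\le e^{-\mathbb ES/16}$. ∎

Theorem 4.1(ii) follows by a union bound over the $T$ windows.

To bound $D_L(f)$ from below, we correlate $f$ with a series whose singular values are spread out. Put
$$\kappa_L(z)=\frac{\|P_Lz\|_{S_4}^4}{Tn}.$$

**Lemma B.2.** Suppose that $|z|\le1$ and that $T^{-1}\sum_{t\le T}f(t)\overline{z(t)}$ has a nonzero limit. Then, for large $T$ and all $L$,
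$$D_L(f)\ge c\min(1,1/\kappa_L(z)).$$

*Proof.* Since $LN\ge T/2$, we have $|\langle P_Lf,P_Lz\rangle|\ge c'T$ uniformly in $L$. Write $P_Lf=A_1+A_2$, where $A_1$ carries the singular values larger than $\sqrt n$. Then $r=\operatorname{rank}A_1\le TD_L/n$ and $\|A_2\|_F^2\le TD_L$. Hölder's inequality for Schatten norms gives
$$c'T\le r^{1/4}\|A_1\|_F\|P_Lz\|_{S_4}+\|A_2\|_F\|P_Lz\|_F\le T(D_L\kappa_L)^{1/4}+TD_L^{1/2}.$$
One of the last two terms is at least $c'T/2$. ∎

## C Window Analysis

### C.1 The rank of a chirp

For real $\theta$, define
$$\rho_L(\theta)=\frac1m\min_{q\in\mathbb N}\big(q+T\|qL\theta\|\big).$$
Note that $\rho_L\ge1/m$, and that $\rho_L(k\theta)\le\max(1,|k|)\rho_L(\theta)$ for integers $k$. In this subsection, $z(t)=e(\alpha t^2+\beta t+\gamma)$ and $\vartheta=2\alpha L$. As in (1), $P_Lz$ equals $[e(\vartheta ij)]$ up to unimodular row and column factors.

**Lemma C.1.** For $0<\delta\le1$, there is a matrix $B$ with $\|P_Lz-B\|_{\max}\le\delta$ and
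$$\operatorname{rank}B\le35\,m\,\rho_L(2\alpha)\log_2(2/\delta).$$

*Proof.* Take the minimizing $q$, and write $\vartheta=a/q+\eta$ with $a\in\mathbb Z$ and $q|\eta|=\|q\vartheta\|$. The matrix $[e(aij/q)]$ has rank at most $q$.

Let $k$ be the least positive integer with $k\ge35|\eta|T+\log_2(1/\delta)$. The first $k$ Taylor terms of $e(\eta ij)$ form a matrix of rank at most $k$. Since $ij\le T$, the remainder is at most $(2\pi|\eta|T)^k/k!\le2^{-k}\le\delta$. The entrywise product of the two matrices has rank at most
$$qk\le35T\|q\vartheta\|+q\log_2(2/\delta).\qquad∎$$

**Lemma C.2.** Let $x\in\mathbb R$, $H>0$ and $0<\Delta\le1$. Put $\lambda=\min_{v\in\mathbb N}\max(v/H,\|vx\|/\Delta)$. Then
$$\#\{v\in\mathbb Z:|v|\le H,\ \|vx\|\le\Delta\}\le3+8H\Delta+2/\lambda.$$

*Proof.* Count the points of the lattice $\{(v/H,(vx-k)/\Delta):v,k\in\mathbb Z\}$ in $[-1,1]^2$. Its nonzero vectors have sup norm at least $\min(1,\lambda)$. If the points are collinear, there are therefore at most $3+2/\lambda$.

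Otherwise, the $J$ points triangulate their convex hull into at least $J-2$ triangles. Each has area at least $1/(2H\Delta)$, so $J\le2+8H\Delta$. ∎

**Lemma C.3.** $\kappa_L(z)\le C(1+1/\rho_L(2\alpha))$.

*Proof.* Computing the $m\times m$ Gram matrix gives
$$\|P_Lz\|_{S_4}^4\le m\sum_{|h|<m}\min(n,\|h\vartheta\|^{-1})^2.$$
Apply Lemma C.2 with $x=\vartheta$, $H=2m$ and $\Delta=1/n$. Here $H\Delta\le2$. Also $\lambda\ge\rho_L(2\alpha)/4$, because $n\ge T/(2m)$. By taking differences, every arc of length $1/n$ contains $h\vartheta$ for $O(1+1/\rho_L)$ values of $h$. Summing over arcs bounds the display by $Cmn^2(1+1/\rho_L)$. ∎

Together with Lemma B.2, this shows that a series $f$ with a nonzero limiting correlation with $z$ satisfies
$$D_L(f)\ge c\min(1,\rho_L(2\alpha))\quad\text{for large }T\text{ and all }L.\tag{6}$$

### C.2 A good window for every coefficient

**Lemma C.4.** For every $\varepsilon\in(0,1/2)$ there is an integer $Q$ with the following property. For all $\theta\in\mathbb R$ and $U\ge1$, there are $q\in[Q]$, $L\in\mathbb N$ and a real $s\in[1,Q]$ such that
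$$L\le\varepsilon sU,\qquad\|qL\theta\|\le\frac{\varepsilon}{sU}.$$

*Proof.* Let $\mathcal X=\mathrm{PGL}_2(\mathbb A)/\mathrm{PGL}_2(\mathbb Q)$. Its quotient by the compact group $\prod_{\ell\text{ prime}}\mathrm{PGL}_2(\mathbb Z_\ell)$ is $\mathrm{PGL}_2(\mathbb R)/\mathrm{PGL}_2(\mathbb Z)$, the space of planar lattices of covolume one. The quotient map $\pi$ is proper. Let $\mathcal C$ be the set of lattices with no nonzero vector of sup norm less than $\varepsilon$. It is compact by Mahler's criterion.

Let $\mathcal S$ be the semigroup of ideles $q\cdot(y,u)$, where $q\in\mathbb N$ is embedded diagonally, $y$ is real with $|y|\ge1$, and $u\in\hat{\mathbb Z}^\times$. It generates $\mathbb A^\times$ as a group. Let $\mathcal S_Q$ be the part with $q\le Q$ and $|y|\le Q^2$. Write $d(t)=\operatorname{diag}(1,t)$. The sets
$$\mathcal B_Q=\{x\in\mathcal X:\pi(d(t)x)\in\mathcal C\text{ for all }t\in\mathcal S_Q\}$$
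are compact and decrease with $Q$.

Let $x(\theta,U)\in\mathcal X$ have real component $\begin{pmatrix}1/U&0\\U\theta&U\end{pmatrix}$ and trivial finite components. Since $d(q)$ is rational, conjugating by it shows that $d(q)x(\theta,U)=x(q\theta,U)$. Thus, for $t=q\cdot(y,u)$ and $s=|y|^{1/2}$,
$$\pi(d(t)x(\theta,U))=\Big\{\Big(\frac L{sU},\ \operatorname{sgn}(y)\,sU(qL\theta+k)\Big):L,k\in\mathbb Z\Big\}.$$
A nonzero vector of this lattice with sup norm below $\varepsilon$ has $L\neq0$, and so gives the conclusion of the lemma.

If the lemma failed for every $Q$, every $\mathcal B_Q$ would therefore be nonempty. Their intersection would be a nonempty compact set, mapped into itself by the commuting maps $d(t)$, $t\in\mathcal S$. By the Markov–Kakutani theorem, it would carry a probability measure invariant under these maps. They are homeomorphisms of $\mathcal X$, so this measure would be invariant under all of $d(\mathbb A^\times)$. By Theorem A.3 it would be Haar measure, which is not compactly supported. ∎

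The lemma gives no lower bound on $L$. We obtain one by taking $U$ to be a convergent denominator.

**Lemma C.5.** For every real $\theta$, $\min_L\rho_L(\theta)\to0$ as $T\to\infty$.

*Proof.* For rational $\theta$, take $L=\lfloor\sqrt T\rfloor$ and let $q$ be the denominator of $\theta$. Now let $\theta$ be irrational. When $\sqrt T\le L\le T$, we have $m\ge T/(2L)$. Hence, for every $q$,
$$\rho_L(\theta)\le2qL/T+2L\|qL\theta\|.\tag{7}$$
Fix $\varepsilon$ and the corresponding $Q$ from Lemma C.4. Let $b\le Q\sqrt T<b'$ be consecutive convergent denominators of $\theta$. Then $b\to\infty$ with $T$.

*Case 1: $bb'\ge Q^2T/\varepsilon$.* Let $L$ be the least multiple of $b$ that is at least $\sqrt T$, so that $L\le2Q\sqrt T$. By (4), $L\|L\theta\|\le L^2/(bb')\le4\varepsilon$. Taking $q=1$ in (7) gives $\rho_L\le8\varepsilon+o(1)$.

*Case 2: $bb'<Q^2T/\varepsilon$.* Then $b'=o(T)$. Apply Lemma C.4 with $U=b'$. Since $\|qL\theta\|<1/(2b')$, (4) forces $qL\ge b'$, and hence $L>\sqrt T$. Also $qL\le Q^2b'=o(T)$ and $L\|qL\theta\|\le\varepsilon^2$. Thus (7) gives $\rho_L\le2\varepsilon^2+o(1)$.

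As $\varepsilon$ was arbitrary, the lemma follows. ∎

### C.3 The best window for generic coefficients

**Lemma C.6.** Let $0<\Delta<1/2$. For $v\in\mathbb N$, let $A_v=\{\theta\in\mathbb R/\mathbb Z:\|v\theta+\xi_v\|\le\Delta\}$, with arbitrary shifts $\xi_v$. Then $|A_v|=2\Delta$, and
$$|A_v\cap A_{v'}|\le4\Delta^2+2\Delta\frac{\gcd(v,v')}{\max(v,v')}.$$

*Proof.* Multiplication by a positive integer preserves Lebesgue measure. This gives the first claim, and reduces the second to coprime $v\le v'$.

The set $A_{v'}$ consists of the translates by $k/v'$ of one arc of length $2\Delta/v'$. Fix $\theta$ in that arc. The $v'$ points $v(\theta+k/v')$ are equally spaced modulo one. So at most $2\Delta v'+1$ translates of $\theta$ lie in $A_v$. Integrate over the arc. ∎

**Lemma C.7.** For almost every $(\theta_1,\dots,\theta_K)$,
$$\min_L\max_k\rho_L(\theta_k)=T^{-1/(4K)+o(1)}.$$

*Proof.* Take the $\theta_k$ independent and uniform modulo one, and fix $0<\delta<1/(2K)$.

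*Lower bound.* Let $T_0$ be a power of two, and put $M_L=\min(L,2T_0/L)$. Suppose that $\rho_L(\theta)\le\varepsilon$ for some $T\in[T_0,2T_0]$. Then $\|qL\theta\|\le\varepsilon M_L/T_0$ for some $q\le\varepsilon M_L$. This event has probability at most
$$2\varepsilon^2M_L^2/T_0\le4\varepsilon^2.\tag{8}$$
The probability that it holds for all $K$ coordinates at some $L$ is at most
$$(4\varepsilon^2)^K\sum_L\frac{M_L^2}{2T_0}\le C\varepsilon^{2K}\sqrt{T_0}.$$
With $\varepsilon=T_0^{-1/(4K)-\delta}$, this is summable over $T_0$. Apply Borel–Cantelli.

*Upper bound.* Let $U$ be the power of two with $U^2\le T<4U^2$. Every $L\in(U,2U]$ has $m\ge U/2$. Put
$$\varepsilon=U^{-1/(2K)+\delta},\qquad Q=\varepsilon U,\qquad\Delta=\varepsilon/U.$$
Let $\mathcal L$ be the primes in $(U,2U]$, and $\mathcal Q$ the primes in $(Q/2,Q]$. For $L\in\mathcal L$, define
$$V_L(\theta)=\#\{q\in\mathcal Q:\|qL\theta\|\le\Delta\}.$$
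If $V_L(\theta)>0$, then $\rho_L(\theta)\le10\varepsilon$ for every $T$ in this range. The mean of $V_L$ is $\mu=2\Delta|\mathcal Q|=U^{-1/K+2\delta-o(1)}$, which is at most $1$ for large $U$.

Consider the ratio $\gcd(qL,q'L')/\max(qL,q'L')$. For $L\ne L'$, it is at most $1/U$ when $q=q'$, and at most $2/(QU)$ otherwise. For $L=L'$, the corresponding bounds are $1$ and $2/Q$. Lemma C.6 gives
$$\mathbb EV_LV_{L'}\le\mu^2+3\mu/U\quad(L\neq L'),\qquad\mathbb EV_L^2\le4\mu.$$
The variable $V=\sum_{L\in\mathcal L}\prod_kV_L(\theta_k)$ has mean $|\mathcal L|\mu^K$. By Chebyshev's inequality,
$$\mathbb P(V=0)\le\Big(1+\frac3{\mu U}\Big)^K-1+\frac{4^K}{|\mathcal L|\mu^K}\le U^{-2K\delta+o(1)}.$$
This is summable over $U$. Apply Borel–Cantelli, and let $\delta\to0$ along a sequence. ∎

## D Model Analysis

### D.1 Proof of Theorem 5.1

The function $g$ is a uniform limit of trigonometric polynomials. It therefore suffices to treat a finite linear combination of series $e(k\alpha t^2+\beta t)$ with $k\in\mathbb Z$.

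By Lemma C.5, choose $L=L(T)$ with $\rho_L(2\alpha)\to0$. Then $m\to\infty$, and $\rho_L(2k\alpha)\to0$ for each $k$. At this common window, Lemma C.1 approximates every term to any fixed accuracy with rank $o(m)$. ∎

### D.2 Proof of Proposition 5.1

Choose $k\ne0$ with Fourier coefficient $\hat g(k)\ne0$. Put $z(t)=e(k\varphi(t))$ and $\theta=2k\alpha$, where $\alpha$ is the leading coefficient of $\varphi$. Let $T$ be a large convergent denominator of $\theta$. By transposition, assume $L\le L'$, so that $L'\ge T/2$.

Up to unimodular row and column factors, $H_Lz=[e(\theta ij)]$. By (4), the points $\theta i$ are $1/(2T)$-separated. Theorem A.2 gives $\|H_Lz\|_{\rm op}^2\le3T\le6L'$.

By Weyl's theorem, the sum of $f\bar z$ over any interval $I\subseteq[T]$ is $\hat g(k)|I|+o(T)$, uniformly in $I$. If $B$ has rank $r$ and satisfies the hypothesis with $c\le1$, then $\|B\|_F\le2\sqrt{LL'}$. Consequently
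$$\tfrac12|\hat g(k)|LL'\le|\langle H_Lf,H_Lz\rangle|\le\sqrt c\,LL'+\sqrt r\,\|B\|_F\sqrt{6L'}\le LL'\big(\sqrt c+2\sqrt{6r/L}\big).$$
For small $c$, this forces $r\ge cL$. ∎

### D.3 Proof of Theorem 5.2

At the window supplied by Lemma C.7, apply Lemma C.1 with $\delta=1/T$ to the $2K$ exponentials in (3). The upper bound follows from (2) and Theorem 4.1(i).

For the lower bound, we may assume that $1,\alpha_1,\dots,\alpha_K$ are rationally independent. By Weyl's theorem, the correlation of $f$ with $e(\alpha_kt^2+\beta_kt+\gamma_k)$ tends to $a_k/2$. Thus (6) gives
$$D_L(f)\ge c\min\big(1,\max_k\rho_L(2\alpha_k)\big).$$
Apply Lemma C.7 and Theorem 4.1(ii). ∎

### D.4 Proof of Proposition 5.2

Put $\theta=2\alpha$. For irrational $\theta$, (6) applies to $f$.

(i) Let $F_k$ be the Fibonacci numbers. Choose $k$ with $F_k\asymp T^{1/4}$, and take $q=F_k$ and $L=F_{3k}/F_k\asymp\sqrt T$. Then $\|qL\theta\|=\theta^{-3k}\asymp T^{-3/4}$, so $\rho_L=O(T^{-1/4})$.

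Conversely, $\|v\theta\|\ge c/v$ for all $v\in\mathbb N$. Every window therefore has
$$\rho_L\ge\frac{2\sqrt{cT/L}}m\ge2\sqrt{c/m}\ge2\sqrt c\,T^{-1/4}.$$
Conclude as in Section D.3.

(ii) We may assume $\varepsilon_T\ge T^{-1/2}$. Consider $\theta=a/b+1/T$, with integers $a$ and $b\ge1$. If $qL\le T/(2b)$, then $T\|qL\theta\|\ge qL\ge m$. Otherwise $q/m\ge qL/T>1/(2b)$. Hence $\min_L\rho_L(\theta)\ge1/(2b)$.

For each $T_0$, it follows that the set
$$\{\theta:\min_L\rho_L(\theta)>\sqrt{\varepsilon_T}\text{ for some }T\ge T_0\}$$
is dense. It is open because each $\rho_L$ is continuous. By Baire's theorem, some irrational $\theta$ lies in all these sets. Apply (6) and Theorem 4.1(ii).

(iii) By (8), the set of $\theta$ modulo one with $\rho_{L(T)}(\theta)\le\varepsilon$ for all large $T$ has measure at most $4\varepsilon^2$. So $\limsup_T\rho_{L(T)}(\theta)>0$ almost everywhere. Apply (6) and Lemma B.1. ∎

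### D.5 Proof of Theorem 5.3

(i) The series is a uniform limit of finite linear combinations of chirps. Each chirp is imputable by Lemmas C.1 and C.5. Apply Corollary 4.1.

(ii) By Fejér summation along the torus $Z/(Z\cap\Gamma)$, the function $F$ is a uniform limit of finite sums of continuous functions satisfying
$$F(\zeta x)=\chi(\zeta)F(x)\qquad(\zeta\in Z),$$
where $\chi$ is a character of that torus. This is the vertical Fourier decomposition of [14]. It suffices to prove imputability for one such function, with $|F|\le1$.

If $\chi$ is trivial, $F$ is a function on the torus $G/Z\Gamma$. The series is then a uniform limit of finite sums of harmonics, and is imputable. Otherwise, write $\chi(b)=e(\alpha)$. The series becomes
$$z(t)=e(\alpha t^2)u(t),\qquad u(t)=F(a^t\Gamma),$$
and it suffices to treat almost every $\alpha$.

*Step 1: approximate periods.* Fix $\eta\in(0,1)$. Choose a neighborhood $O$ of the identity with $|F(wx)-F(x)|\le\eta$ for all $w\in O$ and all $x$. Let $\mathcal V=\{v\in\mathbb N:a^v\in OZ\Gamma\}$. For $v\in\mathcal V$, write $a^v=w\zeta\gamma$ accordingly. Commutators are central, so
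$$a^{t+v}\Gamma=\zeta[\gamma,a]^t\,wa^t\Gamma.$$
Define $\xi_v$ by $e(\xi_v)=\chi([\gamma,a])$. It does not depend on $\alpha$. For some unimodular $c_v$ and all $t$,
$$\big|z(t+v)-c_v\,e((2\alpha v+\xi_v)t)\,z(t)\big|\le\eta.\tag{9}$$

*Step 2: choosing the window.* Let $U$ be the power of two with $U^2\le T<4U^2$. Let $\mathcal V_U$ consist of the elements $qL\in\mathcal V$ with $q\le\sqrt U$ and $U<L\le2U$.

The image of $O$ is a neighborhood of zero in $G/Z\Gamma$. Partition this torus into finitely many cells, each with its difference set inside that neighborhood. By pigeonhole, each $L$ then admits at least $c_\eta\sqrt U$ values of $q$, for large $U$. The divisor bound gives $|\mathcal V_U|\ge U^{3/2-o(1)}$.

Put $\Delta=U^{-5/4}$, and count the $v\in\mathcal V_U$ with $\|2\alpha v+\xi_v\|\le\Delta$. For uniform $\alpha$, the mean count is $2\Delta|\mathcal V_U|\ge U^{1/4-o(1)}$. The sum $\sum_{v'\le v}\gcd(v,v')/v$ is at most the number of divisors of $v$. So Lemma C.6 bounds the variance by $U^{o(1)}$ times the mean. By Chebyshev and Borel–Cantelli, for almost every $\alpha$ such a $v=qL$ exists for all large $U$.

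*Step 3: low rank.* Since $L\Delta\to0$, (9) shows that column $j+q$ of $P_Lz$ is within $2\eta$, entrywise, of a unimodular multiple of column $j$. Put $J=\lceil\eta^{-1/2}\rceil$. Keep the columns $j$ for which $J$ divides $\lfloor j/q\rfloor$. Every other column is within $2\eta(J-1)\le2\sqrt\eta$ of a multiple of a kept column.

The resulting approximation has rank at most $N/J+q\le(8\sqrt\eta+o(1))m$, because $N\le4U$ and $m\ge U/2$. Let $\eta\to0$ along a sequence.

(iii) Apply Lemma C.7 with $K=1$, and then Lemma C.1, to each summand of (3). Each summand satisfies (5) at its own window, with $\varepsilon=T^{-1/4+o(1)}$. Theorem 4.2 gives the claim. ∎

### D.6 Proof of Theorem 5.4

Choose $k\ne0$ with $\hat g(k)\ne0$. Put $\varphi(t)=k(\alpha t^d+\psi(t))$ and $z=e(\varphi)$. For irrational $\alpha$, the correlation of $f$ with $z$ tends to $\hat g(k)$. By Lemma B.2 and Theorem 4.1(ii), it suffices to bound $\kappa_L(z)$ uniformly in $L$ and $T$.

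Expand $\|P_Lz\|_{S_4}^4$ over pairs of rows $i,i+h$ and pairs of columns $j,j+\ell$. With $t=i+jL$, the corresponding term is $e(\Phi)$, where
$$\Phi=\varphi(t+h+\ell L)-\varphi(t+h)-\varphi(t+\ell L)+\varphi(t).$$
The terms with $h\ell=0$ contribute at most $2LNn$. Let $\Sigma_{L,N}$ be the sum of the other terms.

*Almost every $\alpha$.* The coefficient of $k\alpha$ in $\Phi$ is the integer
$$\Phi_0=d(d-1)\int_0^h\!\!\int_0^{\ell L}(t+x+y)^{d-2}\,dy\,dx .$$
The four arguments of $\varphi$ are positive, so the integrand is positive. For fixed $h,\ell\ne0$, the number $\Phi_0$ is therefore nonzero and strictly monotone in $t$. It is also divisible by $h\ell$, and $|\Phi_0|\le2(LN)^d$.

By the divisor bound, each value of $\Phi_0$ arises from $(LN)^{o(1)}$ terms. There are at most $(LN)^2$ terms, so Parseval's identity gives
$$\int_0^1|\Sigma_{L,N}|^2\,d\alpha\le(LN)^{2+o(1)}.$$
Hence $|\Sigma_{L,N}|>LNn$ on a set of measure at most $n^{-2+o(1)}\le CL^{-5/4}N^{-1/4}$. This is summable over all $L\in\mathbb N$ and all powers of two $N$.

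By Borel–Cantelli, for almost every $\alpha$ we have $\|P_Lz\|_{S_4}^4\le C_\alpha LNn$ for all such pairs. Deleting columns does not increase a Schatten norm. Rounding $N$ up to a power of two therefore extends the bound to every $N$, at the cost of a factor $4$.

*Explicit cubics.* Let $d=3$, and put $\vartheta=6k\alpha L$. For fixed $h$ and $\ell$, the phase $\Phi$ is linear in $t$ with slope $\vartheta h\ell$. The pair $(i,j)$ ranges over a product of intervals. Summing two geometric series and using the divisor bound gives
$$|\Sigma_{L,N}|\le T^{o(1)}\sum_{|v|\le T}w(v\vartheta),\qquad w(x)=\min(L,\|x\|^{-1})\min(N,\|Lx\|^{-1}).$$
Partition the circle into the $LN$ arcs of length $1/(LN)$ that start at $a/L+b/(LN)$, for $0\le a<L$ and $0\le b<N$. On such an arc, $x\in[a/L,(a+1)/L]$ and $Lx\in[b/N,(b+1)/N]$ modulo one. The suprema of $w$ over the arcs therefore sum to $O(T\log^2T)$.

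To count the points $v\vartheta$ in one arc, apply Lemma C.2 with $H=2T$ and $\Delta=2/T$. If $\lambda<1$, its minimizer satisfies $v\le2T$. The hypothesis on $\alpha$ then gives
$$\lambda^2\ge\tfrac14v\|6k\alpha Lv\|\ge cv(Lv)^{-6/5}\ge c'L^{-1}T^{-2/5}.$$
In all cases, each arc contains $O(L^{1/2}T^{1/5})$ of the points. It follows that
$$|\Sigma_{L,N}|\le T^{6/5+o(1)}n^{1/2}=o(Tn),$$
uniformly in $L$, because $n^{1/2}\ge(T/2)^{1/4}$. Thus $\kappa_L(z)\le2+o(1)$ at every window. ∎
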